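# First-Order Optimization at Constant Precision with the Operation Count of Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The word length of multi-precision optimization methods grows like $\log(1/\epsilon)$, and they fail once their longest format is too short. We prove that this growth is unnecessary when the program that computes the gradient is available. For a program of size $S$, one word length, set by the conditioning of the program, suffices for every tolerance. Apart from a polylogarithmic cost per gate at each start or restart, the number of word operations is that of exact arithmetic: $O(S\epsilon^{-2})$ for nonconvex problems, $O(S\epsilon^{-7/4})$ with a Lipschitz Hessian, $O(S\epsilon^{-1/2})$ for convex problems and $O(S\sqrt\kappa\log(1/\epsilon))$ for strongly convex ones. The first bound is deterministic and the others hold in expectation. The counts include gradient evaluations and iterate updates. For programs with bounded depth and coefficients, they are counts of bit operations.

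## 1 Introduction

The energy of a multiplication is roughly quadratic in the length of its operands. This led Monnet and Orban [1] to design MPR2, a quadratic regularization method that selects a floating-point format for each evaluation and accounts for its own rounding errors. Their $O(\epsilon^{-2})$ bound holds as long as an accurate enough format exists. In their experiments, double precision falls short on 35 problems out of 146, and a relaxed variant saves a constant fraction of the energy.

The obstacle is common to the field. Near a stationary point, the gradient is a small difference of larger quantities, so computing it afresh generally takes about $\log(1/\epsilon)$ bits per operation. Variable-precision trust-region methods [2] therefore raise the precision as they converge. Accelerated methods also accumulate errors [3]. The recent analysis of mixed-precision Newton's method [4] ties the limiting accuracy to the working precision. Iterative refinement [5] and bit centering [6] remove $\epsilon$ from the inner word length, but they address linear systems and strongly convex problems, and their word length grows with the condition number. To our knowledge, the best general bit complexity bounds for the problems below multiply the exact operation count by the cost of arithmetic on numbers of logarithmic length.

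Propagating increments instead of values is an old idea. It underlies computational divided differencing [7], quantized-state simulation [8] and sigma-delta networks [9]. Two difficulties stand between this idea and a constant cost per operation. Errors in the increments accumulate, and the steps of an accelerated method are polynomially larger than the errors that it tolerates.

We overcome both difficulties and remove the logarithmic factor (Theorem 3). The main tool is an online evaluator whose cost is governed by the *second* differences of the query points, even for programs with kinks (Theorem 1). Its analysis uses a discrete form of a result of Savaré [10]. We make it unbiased with the randomization of Rhee and Glynn [11]. The unbiased noise that acceleration tolerates [12] is then as large as the second differences of the iterates, so a bounded number of bits per operation suffices on average.

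Our accelerated methods use frictionless momentum, because its updates have integer coefficients. They follow Marumo and Takeda [13] in the nonconvex case and the Hamiltonian descent literature [14] in the convex case. We claim no novelty for the iteration counts.

Section 2 defines the problem and the cost model. Section 3 treats single operations. Section 4 gives the evaluator, the algorithms and the main theorem. Section 5 presents examples and Section 6 concludes. The convergence analysis is in Appendix A.

## 2 Problem Statement and Background

We minimize $f:\mathbb R^n\to\mathbb R$, starting from the origin. Norms are Euclidean.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

A *program* is an acyclic graph with $S$ nodes, each with at most two successors. It has $n$ inputs, and $n$ distinct outputs without successors. Every node that is not an input is one of the following gates.

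| Gate | Value | Gain of each incoming edge |
|---|---|---|
| sum | $u\pm v$ | $1$ |
| affine | $\alpha u+\beta$ | $\lvert\alpha\rvert$ |
| kink | $\max(u,0)$ | $3$ |
| smooth | $\varphi(\operatorname{clip}u)$ | $12$ |

The real constants $\alpha,\beta$ are given by their binary expansions, and clip is the projection on $[-1,1]$. The function $\varphi\in C^3[-1,1]$ comes from a fixed finite library, and $|\varphi|,|\varphi'|,|\varphi''|,|\varphi'''|\le1$.

Let $A_{vu}$ be the total gain of the edges from $u$ to $v$. Then $(I-A)^{-1}=\sum_iA^i$ sums the products of gains along paths.

**Assumption 2.** A program of size $S$ computes $\nabla f$, and $\|(I-A)^{-1}\|\le\Lambda$.

Gains dominate Lipschitz constants, so we may assume $L\le\Lambda$. Also $\Lambda\ge1$ and $\Lambda\ge|\alpha|$ for every affine gate. All problem parameters are known to the algorithms.

The machine has words of $b\ge1$ bits, and we put $B=2^b$. A *word operation* is an arithmetic operation, comparison, shift, copy or random draw on words. It takes $O(b^2)$ bit operations. Longer integers are handled by schoolbook arithmetic, and every word operation on them is counted. As usual in operation counts, memory addressing is not charged.

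**Assumption 3.** For some $d\ge2$, the library functions and their first two derivatives can be evaluated to $t$ words in $O(t^d)$ word operations.

Polynomials with rational coefficients satisfy this with $d=2$. Constants in $O(\cdot)$ depend only on the library and on Assumption 3.

In exact arithmetic a gradient costs $O(S)$ operations. The optimal dimension-free numbers of gradient evaluations have order

- $L\Delta\epsilon^{-2}$ for nonconvex functions [15];
- $\Delta L^{1/2}M^{1/4}\epsilon^{-7/4}$ with an $M$-Lipschitz Hessian [16, 17, 18];
- $\sqrt{L/\mu}\log(\Delta/\epsilon)$ for $\mu$-strongly convex functions [19];
- $\sqrt{LR^2/\epsilon}$ for convex functions with a minimizer of norm at most $R$ [19].

Our goal is to reach each count at $O(S)$ word operations per gradient.

## 3 Finite Precision Preliminaries

### 3.1 Notation and Conventions

We write $[y]$ for any integer within $1$ of $y$, and put $\operatorname{len}(z)=1+\log_2(1+|z|)/b$. An operation on integers of size at most $z$ is charged $O(\operatorname{len}(z)^d)$. For $z\ge0$ and integers $j\ge0$,

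$$\operatorname{len}(z)^d=O\big((j+1)^d+2^{-j}z/B^3\big).\tag{1}$$

Indeed, $\operatorname{len}(z)\le j+4+\log_2(1+2^{-j}z/B^3)$. We also use $\operatorname{len}(zz')\le\operatorname{len}(z)+\operatorname{len}(z')$.

Counters are charged differently. To detect when a sum of nonnegative integers $z_i$ exceeds $m$, we subtract them from $m$ in turn. This costs $O(\operatorname{len}(m)+\sum_i\operatorname{len}(z_i))$. The reason is that a borrow destroys the zero words it crosses, and subtracting $z_i$ creates only $O(\operatorname{len}(z_i))$ zero words.

### 3.2 Streams and Their Variation

A *stream* is a sequence $X_0,\dots,X_N$ observed at times separated by integer *gaps* $\tau_k\ge1$. Unless stated otherwise, $\tau_k\le B$. Its slopes and its *variation* are

$$\dot X_0=0,\qquad \dot X_k=\frac{X_k-X_{k-1}}{\tau_k},\qquad V(X)=\sum_{k=1}^N|\dot X_k-\dot X_{k-1}|.$$

The same definition applies to vector streams, and $V$ is a seminorm.

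**Lemma 1.** *Let $X$ be a real stream.*

*(a) If $\psi$ is convex and $\lambda$-Lipschitz, then $V(\psi(X))\le3\lambda V(X)$. Each gate therefore multiplies variation by at most its gain.*

*(b) If $\chi$ is bounded and nondecreasing, then*
$$\sum_{k=1}^N|\dot X_k|\,|\chi(X_k)-\chi(X_{k-1})|\le2\sup|\chi|\;V(X).$$

*Proof.* (a) Let $Z=\psi(X)$ and let $\gamma$ be a subgradient at $X_{k-1}$. Convexity gives $\dot Z_k\ge\gamma\dot X_k$ and $\dot Z_{k-1}\le\gamma\dot X_{k-1}$. Hence the negative parts of the differences $\dot Z_k-\dot Z_{k-1}$ add up to at most $\lambda V(X)$. The differences themselves add up to $\dot Z_N\le\lambda|\dot X_N|\le\lambda V(X)$. The bound follows, and it covers kinks.

The derivative of $\varphi\circ\operatorname{clip}$ vanishes at $-\infty$ and has total variation at most $4$. This function is thus a difference of two convex functions whose Lipschitz constants add up to at most $4$.

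(b) The left-hand side equals
$$\sum_k\dot X_k\big(\chi(X_k)-\chi(X_{k-1})\big)=\dot X_N\chi(X_N)-\sum_k(\dot X_k-\dot X_{k-1})\chi(X_{k-1}).\qquad\blacksquare$$

### 3.3 Coding a Stream

A *code* of an integer stream consists of $X_0$ and integer *entries* $(\tau_k,a_k,e_k)$ such that

$$U_0=0,\qquad U_k=U_{k-1}+a_k,\qquad X_k=X_{k-1}+\tau_kU_{k-1}+e_k.$$

The pair $(U_k,X_k)$ is the *state*. Gates exchange entries, which are short on average, and form long states only occasionally. The *weight* of an entry is $1+(|a_k|+|e_k|)/B^3$.

The *canonical* code has $U_k=\lfloor\dot X_k\rfloor$. It satisfies

$$1+|a_k|+|e_k|\le3B\big(1+|\dot X_k-\dot X_{k-1}|\big),\tag{2}$$

so its total weight is $O(N+V(X)/B)$.

Any code can be made canonical online. Put $r_0=0$ and $r_k=\lfloor e_k/\tau_k\rfloor-a_k$, which equals $\lfloor\dot X_k\rfloor-U_k$. The canonical entry is then
$$(\tau_k,\ a_k+r_k-r_{k-1},\ e_k-\tau_kr_{k-1}).$$
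This costs a constant times the charge for writing the last two entries. We do it after every gate.

Two consecutive entries *merge* into one that has the same effect on the state:

$$(\tau,a,e)*(\tau',a',e')=(\tau+\tau',\ a+a',\ e+\tau'a+e').\tag{3}$$

**Lemma 2.** *Merging $t$ consecutive entries costs a constant times their total weight. For integers $z_k$, the moments $\sum_{k<t}k^iz_k$ with $i\le3$ cost $O(t+\sum_k|z_k|/B^3)$.*

*Proof.* Merge along a balanced binary tree, which has $O(t2^{-j})$ nodes of height $j$. If the entries below such a node have $\sum(|a_k|+|e_k|)=z$, its integers are at most $2^{j+1}B(1+z)$. By (1), it costs $O((j+1)^d+2^{-j}z/B^3)$. Now sum over nodes and heights. For moments, each node stores them about its left end and combines its children by the binomial formula. The same estimate applies. ∎

### 3.4 Multiplication by a Constant

Rounding $\alpha a_k$ and $\alpha e_k$ separately would let errors accumulate. The next procedure prevents this with corrections that become more accurate and less frequent.

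**Lemma 3.** *Let $\alpha\in\mathbb R$, and let a code with $X_0=0$ be given online. One can produce online a code whose states $(U'_k,Z_k)$ start at $(0,0)$ and satisfy*
$$|U'_k-\alpha U_k|\le1,\qquad|Z_k-\alpha X_k|\le1.\tag{4}$$
*The cost and the total weight of the output are*
$$O\Big(N+\frac{1+|\alpha|}{B^3}\sum_k(1+|a_k|+|e_k|)\Big).$$

*Proof.* We describe the procedure for gaps bounded by a power of two $\bar\tau$, and put $\Gamma=8\bar\tau$. It builds an auxiliary code with states $(\widehat U_k,\widehat Z_k)$ close to $\Gamma\alpha(U_k,X_k)$.

- At an odd step, the auxiliary entry is $(\tau_k,[\Gamma\alpha a_k],[\Gamma\alpha e_k])$.
- At an even step, merge the last two input entries. Pass the result to a recursive copy with constant $\Gamma\alpha$ and gap bound $2\bar\tau$. Solve (3) for the auxiliary entry whose merge with the preceding one equals the copy's answer.

At even steps, the auxiliary state is thus the output state of the copy.

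The output state is the auxiliary state divided by $\Gamma$ and rounded to nearest. To obtain its entries, store only the centered remainders $\rho=\widehat U-\Gamma U'$ and $\rho'=\widehat Z-\Gamma Z$. Given an auxiliary entry $(\tau,\hat a,\hat e)$, divide $\rho+\hat a$ and $\rho'+\tau\rho+\hat e$ by $\Gamma$. The quotients form the output entry, and the centered remainders replace $\rho,\rho'$.

We prove (4) by induction on $k$, for all copies at once. The copy has made $\lfloor k/2\rfloor<k$ steps, so it satisfies (4). The auxiliary errors are then at most $1$ at even steps and at most $\bar\tau+2$ at odd steps. The output errors are at most $\frac12+(\bar\tau+2)/\Gamma\le1$.

By (4), an output entry satisfies $|a'_k|\le|\alpha a_k|+2$ and $|e'_k|\le|\alpha e_k|+\tau_k+2$. This gives the weight bound.

The copy at depth $j$ makes $\lfloor N2^{-j}\rfloor$ steps. Its gaps are at most $2^jB$, and its constant is at most $|\alpha|(2^{j+3}B)^j$ in magnitude. Let $z$ be the sum of $|a_k|+|e_k|$ over the original entries covered by its present and preceding steps. The integers in this step, including the leading digits of $\alpha$ that it needs, have length
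$$O\big((j+1)^2+\operatorname{len}((1+|\alpha|)(1+z))\big).$$
By (1), the step costs $O((j+1)^{2d}+2^{-j}(1+|\alpha|)(1+z)/B^3)$. Each original entry is covered at most twice per depth. Summing over steps and depths gives the claim. ∎

### 3.5 Nonlinear Gates

Both nonlinear gates work in *phases*. At a *checkpoint*, the gate knows its input state $(U,Y)$ and its output state exactly, and it chooses a budget $m\ge0$. It processes the next entries by a cheap rule as long as their *load* $\sum(\tau_k+|a_k|+|e_k|)$, monitored by a counter, is at most $m$. During these steps, with $t$ the elapsed time,

$$X_k=Y+tU+\eta_k,\qquad t\le m,\qquad|U_k-U|\le m,\qquad|\eta_k|\le m^2.\tag{5}$$

The first entry that takes the load above $m$ ends the phase and is processed *directly*. The gate recovers the states by Lemma 2, computes a new output state, and emits the entry that leads to it. This step is the next checkpoint.

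**Lemma 4.** *From the canonical code of $X$, one can produce online that of $\max(X,0)$ at cost $O(N+V(X)/B+\operatorname{len}(X_0)^d)$.*

*Proof.* The output state is $(U_k,X_k)$ if $X_k>0$, and $(0,0)$ otherwise.

At a checkpoint with $|Y|\ge16$, let $m$ be the largest power of two with $m^4\le|Y|$. Call the checkpoint *slow* if also $|U|\le m^3/2$, and give it budget $m$. By (5), $|X_k-Y|\le m^4/2+m^2<|Y|$, so the sign does not change during the cheap steps. The cheap rule copies the entry if $Y>0$ and emits $(\tau_k,0,0)$ otherwise.

When this phase ends, its load exceeds $m$, while $|Y|+|U|\le17m^4$. All integers in the direct step are thus polynomial in the load. By (1) and Lemma 2, the phase costs a constant times its weight.

Any other checkpoint $k$ is *fast* and has budget $0$. It satisfies $|X_k|\le41(1+|U_k|)^{4/3}$. Beyond the weight of its single entry, the ensuing phase costs
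$$O(\operatorname{len}(U_k)^d)=O(1+|U_k|^{1/2}/B).$$

Apply Lemma 1(b) to $\chi(x)=\int_0^x(1+|y|)^{-9/8}dy$, which is bounded by $8$. Consider a fast checkpoint with $|U_k|\ge2$. Then $|\dot X_k|\ge|U_k|/2$, so the segment from $X_k$ to $X_{k-1}$ has length at least $|U_k|/2$. On its initial part of that length, $\chi'$ is at least a constant times $|U_k|^{-3/2}$. The $k$th term in Lemma 1(b) is therefore at least a constant times $|U_k|^{1/2}$. Hence
$$\sum_{k\text{ fast}}|U_k|^{1/2}=O(N+V(X)),$$
and (2) completes the proof. ∎

**Lemma 5.** *Let $h=1/H$ be a power of two. From the canonical code of $X$, one can produce online that of an integer stream $Z$ with*
$$|Z_k-\varphi(\operatorname{clip}(hX_k))/h|\le8$$
*at cost $O(N+V(X)/B+\operatorname{len}(|X_0|+H+h)^d)$.*

*Proof.* If $h>1$, the constant stream $[\varphi(0)/h]$ will do. Otherwise, use Lemma 4 to replace $X$ by
$$\max(X+H,0)-\max(X-H,0)-H.$$
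Now $|X_k|\le H$, and the variation has grown by a factor at most $6$. Lemma 1(b), with $\chi$ the projection on $[-H,H]$, gives

$$\sum_kU_k^2/H=O(N+V(X)).\tag{6}$$

Let $\Phi(y)=H\varphi(y/H)$, so that $|\Phi'|\le1$, $|\Phi''|\le H^{-1}$ and $|\Phi'''|\le H^{-2}$. At a checkpoint, compute $c_0=[\Phi(Y)]$ and dyadic numbers $c_1,c_2,c_3$ within $1/(3H)$ of
$$\Phi'(Y),\qquad\Phi'(Y)U,\qquad\tfrac12\Phi''(Y)U^2.$$
Set the output state to $(U',c_0)$, where $U'$ is the integer nearest to $c_2$. This costs $O(\operatorname{len}(H)^d)$. The checkpoint is slow if $|U|\le H^{3/5}$, and its budget is then the largest power of two $m\le H^{1/20}$. Otherwise it is fast, with budget $0$.

In a slow phase, the streams $\eta$, $t$ and $t^2$ start from the zero state and have entries
$$(\tau_k,a_k,e_k),\qquad(\tau_k,0,\tau_k),\qquad(\tau_k,2\tau_k,\tau_k^2).$$
The cheap rule multiplies them by $c_1$, $c_2-U'$ and $c_3$ using Lemma 3, and emits the sum of the three results. The output is within $3$ of
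$$c_0+c_1\eta_k+c_2t+c_3t^2.$$
The errors in the four coefficients contribute at most $2$. By (5), the omitted Taylor terms contribute at most
$$\frac{2m^3|U|+m^4}{2H}+\frac{(m|U|+m^2)^3}{6H^2}\le\frac32+\frac43<3.$$
This proves the error bound.

At every cheap step $k$, (5) gives $|c_3|\le U_k^2/H+2$. By Lemmas 2 and 3, the cheap steps and the merges therefore cost $O(1)$ per unit of input weight, plus $O(U_k^2/(HB))$ per step.

Each direct step costs a further $O(\operatorname{len}(H)^d)$. After a slow checkpoint, $H<(2m)^{20}$ and the load exceeds $m$, so the weight of the phase pays for it. After a fast checkpoint $k$, we have $H<(U_k^2/H)^5$, so it costs $O(1+U_k^2/(HB))$. We conclude with (2) and (6). ∎

## 4 Constant-Precision Algorithms

### 4.1 Evaluation Along a Trajectory

Given an accuracy $\delta>0$, let $h$ be the largest power of two with

$$h\le\frac{\delta}{8\Lambda\sqrt S}.\tag{7}$$

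The query points $x_0,\dots,x_N$ lie in $x_0+h\mathbb Z^n$. They are supplied through the canonical codes of the coordinates of $(x_k-x_0)/h$, and each may depend on earlier answers. Put

$$W=V(x)+\frac1\Lambda\sum_{k=0}^N\|\nabla f(x_k)\|,\qquad p_0=\log_2\big(2+S+\Lambda+N+\|x_0\|+\delta+\delta^{-1}+\max|\beta|\big).$$

**Theorem 1.** *If $B\ge\Lambda$, a deterministic online procedure returns vectors $\hat g_k\in h\mathbb Z^n$ with $\|\hat g_k-\nabla f(x_k)\|\le\delta$ at total cost*

$$O\Big(S\Big(N+p_0^{O(1)}+\frac{\Lambda^2W}{B\delta}\Big)\Big).\tag{8}$$

*Proof.* Each node carries an integer stream, in units of $h$. The inputs start from a rounding of $x_0/h$. Sum gates add or subtract the components $a_k,e_k$ of their entries. Affine gates apply Lemma 3 to $X-X_0$ and start from $[\alpha X_0+\beta/h]$. The other gates use Lemmas 4 and 5.

Each node commits a local error of at most $8$ units. The vector $\mathbf e$ of absolute errors at any step thus satisfies $\mathbf e\le A\mathbf e+8\cdot\mathbf 1$. Hence $\|\mathbf e\|\le8\Lambda\sqrt S$, and (7) gives the accuracy.

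A stream bounded by $8$ has variation at most $32N$. By Lemma 1(a), the vector $\mathbf V$ of the variations of all nodes satisfies
$$\mathbf V\le A\mathbf V+32N\cdot\mathbf 1+\mathbf V_{\rm in},$$
where $\mathbf V_{\rm in}$ holds the variations of the inputs. The triangle inequality gives $\|\mathbf V_{\rm in}\|\le V(x)/h$. Therefore
$$\sum_v\mathbf V_v\le\sqrt S\,\Lambda\big(32N\sqrt S+V(x)/h\big)=O\big(SN\Lambda+S\Lambda^2V(x)/\delta\big).$$

Initial values have $O(p_0)$ bits, so each gate starts at cost $p_0^{O(1)}$. It then costs $O(N+\sum_u\mathbf V_u/B)$, where $u$ ranges over its arguments. For affine gates this follows from (2) and $|\alpha|\le B$. Each node is an argument of at most two gates, so the total is within (8).

Finally, we maintain the states of the outputs explicitly. By (1), this costs $O(n(N+1)+\sqrt n\sum_k\|\hat g_k\|/(hB))$, which is also within (8). ∎

### 4.2 Unbiased Evaluation

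Rounding each gate stochastically would leave a bias at the kinks. We remove the bias for the program as a whole. Write $\mathbb E_k$ for expectation given $x_k$ and everything before it.

**Theorem 2.** *Suppose that $B\ge\Lambda$ and that all gaps equal $1$. A randomized online procedure returns dyadic vectors $\hat g_k$ with*
$$\mathbb E_k\hat g_k=\nabla f(x_k),\qquad\|\hat g_k-\nabla f(x_k)\|\le4\delta.$$
*For at most $N$ steps, its expected cost is (8) with $\mathbb EW$ in place of $W$.*

*Proof.* For $j\ge0$, let evaluator $j$ be that of Theorem 1 with accuracy $4^{-j}\delta$ and words of $b+4j$ bits. Its operations are simulated at cost $O((j+1)^d)$ each. It is started at $x_0$ when first needed.

At step $k$, draw $J_k\ge1$ with $\Pr(J_k=j)=2^{-j}$. For $k\ge1$, query evaluator $j$ if $j\le J_k$ or $2^j$ divides $k$. For $k=0$, query those with $j\le J_0$. The sets of query times are nested, and the gaps of evaluator $j$ are at most $2^j$.

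Let $g^{(j)}$ be the value that evaluator $j$ would return if queried at step $k$. It does not depend on $J_k$. Return
$$\hat g_k=g^{(0)}+2^{J_k}\big(g^{(J_k)}-g^{(J_k-1)}\big).$$
The expectation telescopes to $\lim_jg^{(j)}=\nabla f(x_k)$. The error is at most $\delta+5\cdot2^{-J_k}\delta\le4\delta$.

Evaluator $j$ makes $N_j$ steps, with $\mathbb EN_j\le3N2^{-j}$. Its input slopes are averages of the original slopes over consecutive blocks. Picking one slope from each block cannot increase variation, and by convexity neither can averaging. Its input therefore has variation at most $V(x)$.

For $j\ge1$, its input entries are obtained by merging those of evaluator $j-1$, multiplying the stream by $4$, and making the code canonical. By Lemma 2 and Theorem 1, its cost apart from starting is
$$O\Big((j+1)^dS\Big(N_{j-1}+4^{-j}\frac{\Lambda^2W}{B\delta}\Big)\Big).$$
The expectations sum to a quantity within the claimed bound. Evaluator $j$ is started with probability at most $\min(1,3(N+1)2^{-j})$, at cost $S(p_0+j)^{O(1)}$. These costs sum to $Sp_0^{O(1)}$. Forming $\hat g_k$ costs a constant times the charge for writing its three terms. ∎

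### 4.3 Algorithm Description

Let $\sigma$ be the power of two in $[8L,16L)$. Neither algorithm forms its iterates while it runs. With unit gaps, both $a_k$ and $e_k$ in the canonical code equal the second difference, so that is all the evaluator needs. We put $G_{-1}=0$.

**Algorithm 1: Quadratic regularization at constant precision**

- **Step 0: Initialization.** Let $\delta$ be the largest power of two at most $\epsilon/8$. Start the evaluator of Theorem 1 at $x_0=0$, and set $k=0$.
- **Step 1: Termination test.** Obtain $\hat g_k$. If $\|\hat g_k\|\le7\epsilon/8$, form $x_k$ by Lemma 2 and return it.
- **Step 2: Step calculation.** Round $\hat g_k/\sigma$ to $G_k\in h\mathbb Z^n$. This defines $x_{k+1}=x_k-G_k$.
- **Step 3: Update.** Send $(G_{k-1}-G_k)/h$ to the evaluator, increment $k$ and go to Step 1.

**Algorithm 2: One accelerated epoch**

- **Step 0: Initialization.** Given $w_0$, $K$, $\delta$ and $r\in(0,\infty]$, set $v_0=0$ and $k=0$. Start the evaluator of Theorem 2 at $x_0=w_0$.
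- **Step 1: Step calculation.** Obtain $\hat g_k$. Round $\hat g_k/\sigma$ stochastically, without bias, to $G_k\in h\mathbb Z^n$. This defines
$$v_{k+1}=v_k-G_k,\qquad w_{k+1}=w_k+v_{k+1}=x_k-G_k,\qquad x_{k+1}=w_{k+1}+v_{k+1}.$$
- **Step 2: Update.** If $k+1<K$ and $\sum_{i\le k}\|G_i\|^2\le r^2$, send $(G_{k-1}-2G_k)/h$ to the evaluator, increment $k$ and go to Step 1.
- **Step 3: Restart.** Put $\rho=k+1$ and draw an index $t\le\rho$. Form $w_t=w_0-\sum_{i<t}(t-i)G_i$ by Lemma 2, and return it.

Appendix A specifies the parameters of successive epochs and the law of $t$.

In the main theorem, $p$ is the binary logarithm of a sum. Its terms are $2$, $S$, $\Lambda$, $\max|\beta|$, and those of $L,M,\mu,\Delta,R,\epsilon$ that occur in the case at hand, together with the reciprocals of the latter.

**Theorem 3.** *Let Assumptions 1–3 hold, and let the word length satisfy*
$$b\ge\log_2(\Lambda^2/L).$$
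*For every $\epsilon>0$, the following bounds hold on the total number of word operations.*

*(a) Algorithm 1 returns $x$ with $\|\nabla f(x)\|\le\epsilon$ at cost*
$$O\big(SL\Delta\epsilon^{-2}\big)+Sp^{O(1)}.$$

*(b) If $f$ is $\mu$-strongly convex, epochs of Algorithm 2 return $x$ with $\mathbb Ef(x)-\min f\le\epsilon$ at expected cost*
$$O\big(S\sqrt{L/\mu}\,\log(2+\Delta/\epsilon)\big)+Sp^{O(1)}.$$

*(c) If $f$ is convex and has a minimizer of norm at most $R$, the same guarantee has expected cost*
$$O\big(S\sqrt{LR^2/\epsilon}\big)+Sp^{O(1)}.$$

*(d) If $\nabla^2f$ is $M$-Lipschitz and $M\epsilon\le L^2$, epochs of Algorithm 2 return $x$ with $\|\nabla f(x)\|\le\epsilon$, with probability one, at expected cost*
$$O\Big(S\big(1+\Delta M^{1/2}\epsilon^{-3/2}\big)\big(L^{1/2}(M\epsilon)^{-1/4}+p^{O(1)}\big)\Big).$$
*The leading term is $S\Delta L^{1/2}M^{1/4}\epsilon^{-7/4}$.*

The word length depends neither on $\epsilon$, nor on $\mu$, nor on the number of iterations. No run stops for lack of precision.

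## 5 Examples

Suppose that the program has bounded depth and bounded multipliers $\alpha$. Each row and column of $A$ then has at most two nonzero entries, all bounded, and a bounded power of $A$ vanishes. Hence $\Lambda=O(1)$ in every dimension. With $L=\Lambda$, words have $O(1)$ bits and **the bounds of Theorem 3 count bit operations**.

One instance is $f(x)=\sum_j\ell(a_j^Tx-y_j)$, where the data matrix has bounded entries and a bounded number of nonzeros per row and column. The loss $\ell$ may be the square, the squared hinge, Huber's loss or Tukey's nonconvex biweight. Smoothed total-variation denoising is of this type. Here $S=O(n)$, so an iteration costs $O(n)$ bit operations on average. Writing one iterate to the final accuracy generally takes order $n\log(1/\epsilon)$ bits.

Products are available too: with $\varphi(t)=t^2/2$ and $|u|,|v|\le1$,
$$uv=2\varphi\big(\tfrac{u+v}2\big)-2\varphi\big(\tfrac{u-v}2\big).$$
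After rescaling, programs thus include backpropagation through networks whose activations and their derivatives are in the library, on any region with known bounds on intermediate values. The proofs need the program to equal $\nabla f$ only at the points where it is evaluated. Depth and dense layers increase $\Lambda$. For a bounded number of dense layers with bounded weights, $\log\Lambda=O(\log S)$.

## 6 Conclusion

We showed that the precision of first-order optimization need not grow with the accuracy requested. Four optimal iteration counts are attained in a single format, at a constant amortized number of word operations per gate. With energy quadratic in operand length, the saving over $\log(1/\epsilon)$-bit arithmetic has order $(\log(1/\epsilon)/b)^2$.

The result has limits. It needs access to the gradient program, and it gains nothing when $\Lambda^2/L$ is already a power of $1/\epsilon$. The regularization parameter is fixed from a known $L$, whereas MPR2 adapts it. Optimality refers to the number of gradients, and we prove no lower bound for algorithms that inspect the program. Constants were not optimized, and the methods have not been tested numerically. We leave open whether the accelerated bounds hold deterministically for programs with kinks.

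## Appendix A: Convergence Analysis

Throughout, $B\ge\Lambda^2/L\ge\Lambda$. By (7), $\sigma h\sqrt n\le2\delta$. Hence $\|\sigma G_k-\nabla f(x_k)\|$ is at most $3\delta$ in Algorithm 1 and at most $6\delta$ in Algorithm 2.

**Lemma 6.** *A run of either algorithm with at most $N$ steps costs*
$$O\Big(S\Big(N+p_0^{O(1)}+\frac\sigma\delta\sum_k\|G_k\|\Big)\Big),$$
*with expectations on both sides for Algorithm 2.*

*Proof.* We have $V(x)\le3\sum_k\|G_k\|$ and $\|\nabla f(x_k)\|\le\sigma\|G_k\|+6\delta$. The last gradient of Algorithm 1 has norm at most $\epsilon\le16\delta$. Since $\Lambda^2/B\le L\le\Lambda$, Theorems 1 and 2 give the bound for the evaluations.

As $1/B\le\sigma\le16B$, division by $\sigma$ changes lengths by $O(1)$. Rounding and forming second differences thus cost a constant times the charge for writing $\hat g_k$. Norm tests subtract squared coordinates from a counter. In Algorithm 1 the counter is reset at each step to $O(\Lambda^2S)$, which costs $O(S)$. Lemma 2 covers the final reconstruction. ∎

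**Proof of Theorem 3(a).** On termination, $\|\nabla f(x_k)\|\le7\epsilon/8+\delta\le\epsilon$. Before termination, $g=\nabla f(x_k)$ satisfies $\|g\|>3\epsilon/4\ge6\delta$. Since $\sigma\ge L$,
$$f(x_k)-f(x_{k+1})\ge\frac{\|g\|^2-\|\sigma G_k-g\|^2}{2\sigma}\ge\frac{3\|g\|^2}{8\sigma}.$$
The squared norms of these gradients therefore sum to at most $8\sigma\Delta/3$. Both $N$ and $(\sigma/\delta)\sum_k\|G_k\|$ are thus $O(L\Delta\epsilon^{-2})$, and Lemma 6 applies. ∎

For Algorithm 2, put
$$F=f/\sigma,\qquad g_k=\nabla F(x_k),\qquad\xi_k=G_k-g_k,\qquad\nu=6\delta/\sigma.$$
Then $\mathbb E_k\xi_k=0$ and $\|\xi_k\|\le\nu$. As $\nabla F$ is $\frac18$-Lipschitz,

$$F(w_{k+1})\le F(x_k)-\langle g_k,G_k\rangle+\tfrac1{16}\|G_k\|^2.\tag{9}$$

The starting points of epochs are random, but we shall always have $\log(1+\mathbb E\|w_0\|)=O(p)$. Since $y\mapsto\log^c(e^c+y)$ is concave for $c\ge1$, Jensen's inequality then gives $\mathbb E\,p_0^{O(1)}=p^{O(1)}$. We use the weights
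$$\lambda_k=\frac{2(K-k)}{K(K+1)},\qquad0\le k<K,$$
which sum to $1$.

**Lemma 7.** *Let $f$ be $\mu$-strongly convex, and let $\mathbb Ef(w_0)-\min f\le\bar\Delta$. Take $r=\infty$, $K=\lceil\sqrt{8\sigma/\mu}\,\rceil$, and the largest power of two $\delta$ with $K\nu^2\le\bar\Delta/(8\sigma)$. Draw $k$ with probability $\lambda_k$. Let $t=k$ with probability $2/3$, and $t=k+1$ otherwise. Then*
$$\mathbb Ef(w_t)-\min f\le\tfrac78\bar\Delta,$$
*and the expected cost is $O(S(K+\mathbb E\,p_0^{O(1)}))$.*

*Proof.* Put $\Delta_k=\mathbb EF(w_k)-\min F$. From (9) and $\|g_k\|^2\ge\mathbb E_k\|G_k\|^2-\nu^2$,

$$\mathbb E_k\big[F(w_{k+1})+\tfrac34\|G_k\|^2\big]\le F(x_k)+\nu^2.\tag{10}$$

Convexity gives $F(x_k)\le F(w_k)+\langle g_k,v_k\rangle$. Add the expansion of $\frac12\|v_k-G_k\|^2$ and sum over steps:

$$\Delta_k+\tfrac12\mathbb E\|v_k\|^2+\tfrac14\sum_{i<k}\mathbb E\|G_i\|^2\le\Delta_0+k\nu^2.\tag{11}$$

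Let $x^*$ be the minimizer, $D_k=\frac12\mathbb E\|w_k-x^*\|^2$ and $D_{-1}=D_0$. Expanding squares, and then using convexity, (10) and (11),

$$\begin{aligned}D_{k+1}-2D_k+D_{k-1}&=\mathbb E\big[-\langle x_k-x^*,g_k\rangle+\|v_k\|^2+\tfrac12\|G_k\|^2\big]\\&\le2\Delta_0-2\Delta_k-\Delta_{k+1}+2K\nu^2.\end{aligned}$$

Multiply by $\lambda_k$ and sum. The left-hand side becomes $2(D_K-D_0)/(K(K+1))\ge-2D_0/K^2$. Strong convexity gives $D_0\le\sigma\Delta_0/\mu$. Hence
$$\sum_k\lambda_k\frac{2\Delta_k+\Delta_{k+1}}3\le\Big(\frac23+\frac1{12}\Big)\Delta_0+K\nu^2\le\frac{7\bar\Delta}{8\sigma}.$$

By (11) and the choice of $\delta$, $\sum_k\mathbb E\|G_k\|^2=O(K\nu^2)$. Thus $\sum_k\mathbb E\|G_k\|=O(K\nu)$, and Lemma 6 gives the cost. ∎

**Proof of Theorem 3(b) and (c).** For (b), apply Lemma 7 with $\bar\Delta=(7/8)^i\Delta$ until this is at most $\epsilon$. Strong convexity bounds $\mathbb E\|w_0\|$ as required.

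For (c), let $\mu_i=2^{-i}L$ and $f_i=f+\frac12\mu_i\|\cdot\|^2$. The gradient of $f_i$ is $2L$-Lipschitz. Its program needs one more copy, multiplication and sum per coordinate. This multiplies $S$ and $\Lambda$ by $O(1)$, and the $O(1)$ extra bits per word are simulated at constant cost. The minimizer of $f_i$ has norm at most $R$, so
$$\min f_i\le\min f_{i+1}+\mu_iR^2/4.$$

We maintain $\mathbb Ef_i(w)-\min f_i\le\mu_iR^2$ at the start of stage $i$. This holds for $i=0$ and $w=0$. Eleven epochs on $f_i$ reduce the bound to $\mu_iR^2/4$. Since $f_{i+1}\le f_i$, the invariant passes to stage $i+1$.

The invariant implies $\mathbb Ef(w)-\min f\le\frac32\mu_iR^2$. We stop when this is at most $\epsilon$. The epoch lengths $O(2^{i/2})$ sum to $O(\sqrt{LR^2/\epsilon})$. ∎

**Lemma 8.** *Let $\nabla^2f$ be $M$-Lipschitz, and put $R_k=\frac M{2\sigma}\|v_k\|(\|v_k\|^2+\|G_k\|^2)$. For an absolute constant $C_1$ and $1\le t\le\rho$,*
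$$F(w_t)+\tfrac14\|v_t\|^2+\tfrac12\sum_{k<t}\|G_k\|^2\le F(w_0)+C_1t\nu^2+\sum_{k<t}\big(R_k-\langle\xi_k,v_k\rangle\big).$$

*Proof.* Let $q_k=\nabla F(w_k)$ and $\Psi_k=F(w_k)+\frac12\|v_k\|^2+\frac12\langle q_k,v_k\rangle$. The trapezoidal rule gives
$$F(x_k)-F(w_k)\le\tfrac12\langle g_k+q_k,v_k\rangle+\tfrac M{12\sigma}\|v_k\|^3.$$
Expand $q_{k+1}$ and $q_k$ around $x_k$. By symmetry of the Hessian,
$$\langle q_{k+1}-g_k,v_k\rangle\le\langle q_k-g_k,G_k\rangle+\tfrac M{2\sigma}\big(\|G_k\|^2\|v_k\|+\|G_k\|\|v_k\|^2\big).$$
Together with (9) and $v_{k+1}=v_k-G_k$, these yield
$$\Psi_{k+1}-\Psi_k\le\tfrac12\langle G_k,q_k-3g_k-q_{k+1}\rangle+\tfrac9{16}\|G_k\|^2+R_k-\langle\xi_k,v_k\rangle.$$

We have $\|g_k-G_k\|\le\nu$ and $\|q_{k+1}-G_k\|\le\frac18\|G_k\|+\nu$. The first two terms on the right are therefore at most
$$-\tfrac98\|G_k\|^2+2\nu\|G_k\|+\tfrac14\|q_k\|^2.$$
Sum over $k<t$, and use $\Psi_0=F(w_0)$ and $\Psi_t\ge F(w_t)+\frac14\|v_t\|^2-\frac14\|q_t\|^2$. Since $q_0=g_0$,
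$$\tfrac14\sum_{k\le t}\|q_k\|^2\le\tfrac14(\|G_0\|+\nu)^2+\tfrac14\sum_{k<t}\big(\tfrac98\|G_k\|+\nu\big)^2.$$
Finally, $\frac98-\frac14-\frac{81}{256}>\frac12$, and Young's inequality absorbs the terms in $\nu\|G_k\|$. ∎

**Proof of Theorem 3(d).** Take
$$K=\Big\lfloor\Big(\frac{\sigma^2}{2M\epsilon}\Big)^{1/4}\Big\rfloor,\qquad r=\frac{K\epsilon}{8\sigma},\qquad\gamma=\frac1{8+64C_1},$$
and the largest power of two $\delta$ with $K\nu^2\le\gamma r^2$. Let $t=\min(\theta,\rho)$, where $\theta$ is uniform on $\{1,\dots,2K\}$.

When $\rho=K$, also form $\bar x=\sum_k\lambda_kx_k$ to within $\epsilon/(8L)$. Lemma 2 does this, because the coefficient of $G_k$ in $\bar x$ is a cubic polynomial in $k$. Evaluate the gradient there to within $\epsilon/8$, using Theorem 1 with $N=0$. Return the point if the computed norm is at most $7\epsilon/8$. A returned point is $\epsilon$-stationary, and the test succeeds whenever $\|\nabla f(\bar x)\|\le\epsilon/2$.

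*Decrease in one epoch.* Condition on $w_0$ and put
$$Q=\frac1K\sum_{k=1}^\rho\|v_k\|^2+\sum_{k<\rho}\|G_k\|^2.$$
For $k<\rho$ we have $\|v_k\|\le\sqrt K\,r$, so $R_k\le(\|v_k\|^2+\|G_k\|^2)/(32K)$. Given $\theta$, the event $k<t$ is determined before $\xi_k$ is drawn. The noise term in Lemma 8 thus has mean zero. Each value of $\theta$ has probability $1/(2K)$, and $\Pr(\theta\ge K)\ge\frac12$. Lemma 8 therefore gives

$$F(w_0)-\mathbb EF(w_t)\ge\tfrac1{16}\mathbb EQ-C_1\gamma r^2.\tag{12}$$

*Termination.* The vector $\bar\xi=\sum_{k<\rho}\lambda_k\xi_k$ satisfies $\mathbb E\|\bar\xi\|^2\le4\nu^2/K$. Hence $\|\bar\xi\|\le r/K$ with probability at least $1-4\gamma$.

Suppose this holds and $Q\le r^2$. Then $\rho=K$, $\sum_{k=1}^K\|v_k\|\le Kr$ and $\|x_k-w_0\|\le2Kr$. Since $\sum_k(K-k)G_k=-\sum_{k=1}^Kv_k$, we get $\|\sum_k\lambda_kg_k\|\le3r/K$. Expanding the gradients around $\bar x$ gives
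$$\|\nabla F(\bar x)\|\le\frac{3r}K+\frac M{2\sigma}\sum_k\lambda_k\|x_k-\bar x\|^2\le\frac{3r}K+\frac{2MK^2r^2}\sigma\le\frac\epsilon{2\sigma}.$$
So the test succeeds. The probability $\pi$ that the epoch returns no solution is thus at most $\mathbb EQ/r^2+4\gamma$. By (12) and the choice of $\gamma$,
$$F(w_0)-\mathbb EF(w_t)\ge\tfrac1{32}\big(\mathbb EQ+r^2(\pi-\tfrac12)\big).$$

*Total cost.* Put $T=1+32\Delta/(\sigma r^2)=O(1+\Delta M^{1/2}\epsilon^{-3/2})$. Make an attempt of at most $\lceil4T\rceil$ epochs from the origin, and let $I$ be the number executed. At most one of them succeeds. Summing the last inequality over them yields
$$\tfrac12\mathbb EI+\mathbb E\sum Q/r^2\le T.$$
By Markov's inequality, the attempt succeeds with probability at least $\frac12$.

An epoch moves by at most $2K\sqrt Q$, so all starting and test points have expected norm $O(KrT)$. Moreover,
$$\sum_k\|G_k\|/\nu\le K+Q/\nu^2=O\big(K(1+Q/r^2)\big).$$
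A gradient test is a single initial evaluation, which has expected cost $Sp^{O(1)}$. By Lemma 6, the attempt has expected cost $O(ST(K+p^{O(1)}))$. Repeating attempts until one succeeds at most doubles this bound. ∎
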